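# The Price of Canonicity in Decision Diagrams with Procedure Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

CFLOBDDs and their weighted version, WCFLOBDDs, are canonical decision diagrams with procedure calls. They can represent a function of $n$ variables in $O(\log n)$ space. This paper asks whether such a structure can also have polynomial-time operations, as BDDs do.

For the existing structures it cannot. Conjunction with one variable can raise the size from polylogarithmic to $\Omega(\sqrt n/\log n)$, under every variable order.

Our main result shows that other structural invariants are unlikely to help. Consider all diagrams that read the variables once, in a fixed order, along one deterministic path, with arbitrary use of a call stack and of weights. A canonical form of this kind that is as succinct as WCFLOBDDs, up to a polynomial, and has polynomial-time Boolean operations exists **if and only if P = NP**.

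The obstacle disappears if the contributions of several paths may be added. Over any field, we give a canonical structure that is at most polynomially larger than WBDDs, CFLOBDDs, and WCFLOBDDs with the same variable order. Its sums, pointwise products, and matrix products take polynomially many field operations. It also lets us add and multiply WCFLOBDD matrices with a number of field operations polynomial in the input and output sizes.

## 1 Introduction

BDDs [4] owe their success to two guarantees. Each function has one representation, and each Boolean operation takes time polynomial in the sizes of its arguments. Together, these keep a long symbolic computation cheap whenever its intermediate results have small diagrams.

Sistla, Chaudhuri, and Reps added procedure calls to BDDs, obtaining CFLOBDDs [16], and then added weights, obtaining WCFLOBDDs [17]. Both structures are canonical, and both can be exponentially smaller than BDDs. On most of their quantum-simulation benchmarks, WCFLOBDDs reached about as many qubits as the better of weighted BDDs (WBDDs) and CFLOBDDs.

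The second guarantee was not established. The bound for pointwise multiplication in [17] depends on the size of the result. The bounds for addition and matrix multiplication are exponential in the number of variables, and so can be doubly exponential in the sizes of the arguments.

In this paper, we determine what it takes to have procedure calls together with both guarantees. The deciding property is that a decision diagram follows *one path* for each assignment. Table 1 shows the design space for Boolean functions.

| Representation | One path | Canonical | As succinct as WCFLOBDDs | Polynomial-time Boolean operations |
|---|---|---|---|---|
| BDD | yes | yes | no | yes |
| mock-WCFLOBDD | yes | no | yes | yes |
| CFLOBDD, WCFLOBDD | yes | yes | yes | **no** (§3) |
| best canonical pushdown diagram | yes | yes | yes | **iff P = NP** (§4) |
| Additive CFLOBDD over GF(2) | no | **yes** | **yes** | **yes** (§5–6) |

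*Table 1. The variable order is fixed, and succinctness is measured up to a polynomial.*

The contributions are as follows:

- We show that one conjunction can make a CFLOBDD or WCFLOBDD exponentially larger. In characteristic 0, a WCFLOBDD can also be exponentially larger than the CFLOBDD for the same function. Both lower bounds hold for every variable order (§3).
- We prove the equivalence with P = NP. The proof shows that the minimum size of a deterministic pushdown diagram is NP-hard to approximate within any polynomial, even from a truth table (§4).
- We define Additive CFLOBDDs and prove that they are canonical. They can be doubly exponentially smaller than WCFLOBDDs with the same variable order (§5).
- We give polynomial algorithms for Additive CFLOBDDs, and output-polynomial algorithms for WCFLOBDDs over a field, counting field operations (§6).

§2 gives background, §7 discusses related work, and §8 concludes.

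## 2 Background

### 2.1 CFLOBDDs and WCFLOBDDs

Throughout, $n=2^k$, and an assignment is a string of $n$ bits listed in the variable order. Values and weights lie in a field $\mathbb F$. A *level-$j$ block* consists of $2^j$ consecutive positions, starting at a multiple of $2^j$. For a prefix $u$, the *residual* $f_u$ is the function $w\mapsto f(uw)$.

For a vector $v$, let $\operatorname{lead}(v)$ be its first nonzero entry, and let $\operatorname{norm}(v)=v/\operatorname{lead}(v)$. Both are $0$ when $v=0$. A function is regarded as a vector in lexicographic order.

A *grouping* $\gamma$ at level $j$ is a procedure that reads a string $x$ of $2^j$ bits. It produces an exit $\langle\gamma\rangle(x)$ and a weight $[\![\gamma]\!](x)$. At level 0, these are given by a table. A higher grouping calls an *A-connection* $A$ on the first half of its input. For each exit $a$ of $A$, it has a middle vertex, a *B-connection* $B_a$, and a return map $\rho_a$. With $a=\langle A\rangle(x)$,

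$$\langle\gamma\rangle(xy)=\rho_a(\langle B_a\rangle(y)),\qquad [\![\gamma]\!](xy)=[\![A]\!](x)\cdot[\![B_a]\!](y).$$

A *mock-WCFLOBDD* consists of a level-$k$ grouping, a factor weight, and a terminal value for each exit. Its value on an assignment is the product of the factor weight, the weight, and the terminal value. We allow arbitrary terminal values, so a *mock-CFLOBDD* is the case in which all weights are 1. *Size* is the number of vertices and edges, with shared groupings counted once.

The canonical diagrams are obtained by folding the decision tree [16; 17, Appendix A.1]. We use the following restatement of those constructions.

**Fact 2.1.** *Let $\gamma$ be the grouping that is entered for a level-$j$ block after the prefix $u$.*

1. *In the CFLOBDD for $f$, strings $x,x'$ reach the same exit of $\gamma$ iff $f_{ux}=f_{ux'}$.*
2. *In the WCFLOBDD for $f$, they reach the same exit iff $\operatorname{norm}(f_{ux})=\operatorname{norm}(f_{ux'})$. Moreover, $[\![\gamma]\!](x)=\operatorname{lead}(f_{ux})/\operatorname{lead}(f_u)$, taken to be $0$ when $f_u=0$.*

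*In both structures, every grouping and exit is reachable. No two groupings at one level have the same partition of strings and the same weight function.*

We call the partitions in item 1 the *partitions of $f$*.

**Lemma 2.2.** *Suppose that at each level, $f$ has at most $a$ partitions, each with at most $b$ classes. Then its CFLOBDD has size $O((k+1)ab^2)$. If $f$ is Boolean, its WCFLOBDD has size $O((k+1)ab^3)$.*

*Proof.* Each grouping has $O(b^2)$ vertices and edges. For Boolean $f$, a weighted grouping is determined by a partition together with the class, if any, whose residual is zero. ∎

### 2.2 Decision Diagrams as Pushdown Machines

To discuss every way of adding procedure calls, we use a permissive model.

**Definition 2.3.** A *pushdown diagram* has a finite set of states, a start state, and an initially empty stack. Its *position* is the number of bits read so far. Its *mode* is the pair (state, position). The mode determines one of four actions:

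- read the next bit, and move to a state that depends on it;
- push a specified symbol, and move to a specified state;
- pop a symbol, and move to a state that depends on it;
- halt with a specified value.

Each move may carry a weight. The diagram *computes* $f$ if, on every assignment $x$, it halts and the product of the weights and the final value is $f(x)$. It must never pop an empty stack or read past the end.

A mock-WCFLOBDD is a pushdown diagram whose states are its vertices. The model also covers the ternary and Fibonacci-like hierarchies suggested in [17], procedures with several entries, hierarchies that depend on the input, and recursion.

## 3 Exponential Succinctness Gaps

**Theorem 3.1.** *The following hold for all sufficiently large $n=2^k$.*

1. *There is a Boolean function $g$ whose CFLOBDD and WCFLOBDD have size $O(\log^5 n)$, while those for $g\wedge x_{n-1}$ have size $\Omega(\sqrt n/\log n)$ under every variable order.*
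2. *If $\mathbb F$ has characteristic 0, there is a function whose CFLOBDD has size $O(\log^4 n)$, while its WCFLOBDD has size $\Omega(\sqrt n/\log n)$ under every variable order.*

*Intuition.* One procedure can serve many callers, each of which interprets its exits differently. Canonicity specializes the procedure to each interpretation, and this destroys the sharing.

Let $q$ be the least power of two with $q\ge k$. For $0\le t<n/2$, write $t=Hq+i$ with $0\le i<q$, and define

$$\beta(t)=\begin{cases}1& i\le 1,\\ \text{bit } i-2 \text{ of } H& i\ge2,\end{cases}\qquad \nu(t)=2i+\beta(t)+1 .$$

Call the strings $\sigma_t=0^t1^{n-t}$ *sorted*. For $c\in\{\beta,\nu\}$, let $F_c(\sigma_t)=c(t)$ for $t<n/2$, and let $F_c$ be zero elsewhere. Whenever $F_\nu$ is used, we assume characteristic 0.

In both cases $c(Hq)\ne0$, and $c(Hq+1)$ is a nonzero constant. Because $H$ has at most $q-2$ bits, any nonzero multiple of the vector

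$$\big(c(Hq+1),\dots,c(Hq+q-1)\big) \tag{1}$$

determines $H$.

**Lemma 3.2.** *Under every variable order, the WCFLOBDDs for $F_\beta$ and $F_\nu$, and the CFLOBDD for $F_\beta$, have size at least $\sqrt n/(6q)$.*

*Proof.* Let $s$ be the size, and let $B$ be the least power of two with $B\ge4sq$. Then $B<8sq$. If $B>n$, the claim follows at once. Otherwise, consider the blocks of length $B$ in the given order. For each $H<n/(2q)$, call $\{x_{Hq},\dots,x_{Hq+q-1}\}$ *segment $H$*.

*Most segments lie inside one block.* Suppose that a block contains part, but not all, of each of two segments $H<H'$. Suppose also that $\sigma_{Hq}$ and $\sigma_{H'q}$ use the same grouping and the same exit on this block. Both assignments have nonzero value. Exchanging their bits on the block therefore gives two assignments of nonzero value.

On segment $H$, however, the first assignment is all ones and the second is all zeros. So one of the two hybrids is not sorted, which is a contradiction. Hence each block splits at most $s$ segments. In all, at most $sn/B\le n/(4q)$ segments are split, and at least $n/(4q)$ lie inside a block.

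*A grouping serves few segments.* Let segment $H$ lie inside a block. On $\sigma_{Hq}$, let $u$ be the prefix before the block, $\gamma$ the grouping used, and $d$ the number of ones in the block. For $1\le i<q$, the string $\sigma_{Hq+i}$ also has the prefix $u$. It is the only sorted string with exactly $d-i$ ones in the block.

In a WCFLOBDD, Fact 2.1 now shows that the sum of $[\![\gamma]\!](x)$ over the strings $x$ with $d-i$ ones is $c(Hq+i)/\operatorname{lead}((F_c)_u)$. By (1), the pair $(\gamma,d)$ determines $H$.

In the CFLOBDD for $F_\beta$, record also which exit of $\gamma$, if any, has residual zero. Then $\beta(Hq+i)=1$ iff some string with $d-i$ ones avoids that exit. These data again determine $H$.

In either case there are at most $s(B+1)$ choices of data. Thus $n/(4q)\le 8s^2q$, which gives the claim. ∎

*Proof of Theorem 3.1.* Split an assignment into halves $xy$. Let $g(xy)=1$ iff $x=0^t1^{n/2-t}$ for some $t<n/2$, and one of the following holds:

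- $y=1^{\nu(t)}0^{n/2-\nu(t)}$;
- $y=1^{n/2}$ and $\beta(t)=1$.

Since $\nu(t)\le2q<n/2$, we have $g\wedge x_{n-1}=F_\beta$. For item 2, take $F_\nu$. Lemma 3.2 gives the lower bounds. By Lemma 2.2, it remains to show that, in the natural order, $g$ and $F_\nu$ have $O(q)$ partitions per level, each with $O(q)$ classes. This is clear at level $k$.

*Blocks in the first half.* If the prefix contains a 1, only the all-one string can have a nonzero residual. This allows two partitions.

Now suppose that the prefix is all zeros. Unsorted strings have residual zero. A sorted string that contains a 1 specifies a position $t$ in the block, and two such strings have equal residuals iff $\nu(t)=\nu(t')$. This condition depends only on the offsets of $t$ and $t'$ within the block, because every higher bit of $t$ is shared with $t'$. The partition is therefore the same for all blocks of a level, apart from $O(q)$ choices for the class of the all-zero string.

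*Blocks in the second half.* At most two strings have nonzero residuals: the all-one string, and one string $1^r0\cdots0$ with $r\le2q$. This allows $O(q)$ partitions, each with at most three classes. ∎

## 4 Canonicity with One Path per Assignment

The function $F_\beta$ does have a small mock-CFLOBDD, namely the unreduced product of the diagrams for $g$ and $x_{n-1}$. One might therefore hope to repair the blow-up by choosing the canonical representatives differently.

**Definition 4.1.** A *canonical scheme* assigns a bit string $\operatorname{can}(f)$ to every Boolean function $f$ of $2^k$ variables. The string describes a pushdown diagram for $f$ with at most $|\operatorname{can}(f)|$ states.

- The scheme is *succinct* if $|\operatorname{can}(f)|$ is bounded by a fixed polynomial in the size of the WCFLOBDD for $f$.
- It has *polynomial-time Boolean operations* if one can compute $\operatorname{can}(x_i)$ from $i$, $\operatorname{can}(\neg f)$ from $\operatorname{can}(f)$, and $\operatorname{can}(f\wedge g)$ from $\operatorname{can}(f)$ and $\operatorname{can}(g)$. Each must take time polynomial in $k$ and the lengths of the arguments.

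**Theorem 4.2.** *A succinct canonical scheme with polynomial-time Boolean operations exists if and only if* P = NP.

The theorem rests on the following gap, whose exponent can be made arbitrarily large.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every integer $K\ge4$, given the truth table of a Boolean function $f$ of $n$ variables and an integer $M\ge n\ge2$, it is NP-hard to distinguish these cases:*

- **Small:** *$f=g\wedge h$, where $g$ and $h$ have CFLOBDDs and WCFLOBDDs of size at most $M^C$.*
- **Large:** *every pushdown diagram for $f$ has more than $M^{K/5}$ states.*

*Proof of Theorem 4.2 from Theorem 4.3.* Suppose that such a scheme exists. By Lemma 2.2, every Boolean function of $n$ variables has a WCFLOBDD of size $2^{O(n)}$. We can therefore compute $\operatorname{can}(f)$ from a truth table in time $2^{O(n)}$, by building the disjunction of its minterms. This time is polynomial in the length of the table.

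In the Small case, canonicity implies that the result is also the output of one conjunction on $\operatorname{can}(g)$ and $\operatorname{can}(h)$. Its length is thus at most $M^{C'}$, where $C'$ depends on the scheme but not on $K$. We do not need to know $g$ and $h$ to use this bound. In the Large case, the length exceeds $M^{K/5}$. Taking $K>5C'$ gives P = NP.

Conversely, fix a standard encoding of mock-CFLOBDDs. Let $\operatorname{can}(f)$ be the lexicographically first among the shortest encodings for $f$. This scheme is succinct, since for Boolean $f$ the CFLOBDD is no larger than the WCFLOBDD.

A mock-CFLOBDD for any Boolean combination of two given ones is obtained in polynomial time by pairing their groupings and exits. Equivalence is in P: form the exclusive-or, and compute the reachable exits bottom-up. If P = NP, prefix search finds the first equivalent encoding in polynomial time. ∎

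The rest of this section proves Theorem 4.3. We use the following result of Zuckerman [21], which derandomizes a reduction of Feige and Kilian [8]:

> For every $\varepsilon>0$, it is NP-hard to distinguish $m$-vertex graphs with chromatic number at most $m^\varepsilon$ from those with chromatic number at least $m^{1-\varepsilon}$.

Fix $K$, and put $\varepsilon=1/K^2$. We may assume that $m$ is sufficiently large in terms of $K$.

### 4.1 The Function

Let $G$ have the vertices $0,\dots,m-1$. Put

$$\lambda=K\lceil\log_2m\rceil,\qquad M=2^\lambda,\qquad L=K^2,\qquad T=L+2K .$$

Then $m^K\le M\le(2m)^K$. An *item* is a $\lambda$-bit number $a$, and its *vertex* is $v(a)=a\bmod m$.

The function reads $T$ items $a_1,\dots,a_T$ and then a query. The first $L$ items are the *keys*. The next $K$ form the *guard*. The last $K$ are the *data*, also written $z_1,\dots,z_K$. There are two kinds of queries:

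- $\mathrm{test}(i,y)$, where $i\le T$ and $y$ is an item, is true iff $a_i=y$.
- $\mathrm{match}(i,u)$, where $i\le L$ and $u=(u_1,\dots,u_K)$ is a $K$-clique of $G$, is true iff some $t$ satisfies $a_i=z_t$ and $v(z_t)=u_t$.

Queries are encoded in $2\lambda$ bits. All other strings of that length count as false queries.

*Intuition.* A small machine must keep both the keys and the data on its stack, with the data on top. It must therefore decide which data item to retain before it sees key $i$ again. Remembering the *colors* of the keys is enough, because a clique contains at most one vertex of each color.

We lay out the input as follows. Let $W$ be the least power of two with $W\ge4\lambda$. Let $X_{T+1}$ be a field of $W$ bits that holds the query. For $j=T,\dots,1$, let

$$X_j=a_j\;X_{j+1}\;p_j ,$$

where the field for $a_j$ has length $|X_{j+1}|$, and the *probe* field $p_j$ has length $2|X_{j+1}|$. Only the first $\lambda$ bits of an item field, $2\lambda$ bits of the query field, and $4\lambda$ bits of a probe field are *significant*. The others are ignored.

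The whole input is $X_1$. Define $f=1$ iff the query is true and all probes are zero. Here $n=4^TW=O_K(\log m)$, so $n\le M$, and the truth table can be written in polynomial time.

### 4.2 Graphs with Few Colors

**Lemma 4.4.** *If $G$ has a proper coloring with at most $m^\varepsilon$ colors, then the Small case holds.*

*Proof.* Fix such a coloring. We evaluate the query by passing a message outward, starting with the query itself as $\mu_{T+1}$. Obtain $\mu_j$ from $\mu_{j+1}$ by applying the following rules in order, wherever they fit.

1. If $j=T$, replace $\mathrm{match}(i,u)$ by $\mathrm{fetch}(t,i,u_t)$, where $u_t$ has the color of $v(a_i)$. If there is no such $t$, or the query is malformed, replace it by *no*.
2. If the $j$th item is the data item $z_t$, replace $\mathrm{fetch}(t,i,w)$ by $\mathrm{test}(i,a_j)$ when $v(a_j)=w$, and by *no* otherwise.
3. Replace $\mathrm{test}(j,y)$ by *yes* when $a_j=y$, and by *no* otherwise.

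The vertices of a clique have distinct colors, so $\mu_1$ is *yes* iff the query is true. There are at most $2M^2$ possible messages. Give each pair (item, message) its own nonzero code of $4\lambda$ bits.

Let $h=1$ iff all probes are zero. When all probes are zero, let $g=1$ iff $\mu_1$ is *yes*. Otherwise, let $p_j$ be the first nonzero probe in reading order, and let $g=1$ iff $p_j$ is the code of $(a_j,\mu_{j+1})$. Then $f=g\wedge h$.

We count the partitions of $g$. The block $X_1$ has one. Every other block is of one of three kinds.

*The block is $X_j$ with $2\le j\le T$, or is $a_jX_{j+1}$.* If a probe inside it is nonzero, the residual is constant. Otherwise, for a given prefix, the residual is determined by $\mu_j$ in the first case and by $(a_j,\mu_{j+1})$ in the second. It is nonconstant and also determines that value, because the next probe accepts exactly one nonzero code.

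Thus the partition depends on the prefix only through the colors of its keys. There are at most $(m^\varepsilon)^L=m$ such partitions, each with at most $2M^3+2$ classes.

*The block lies in an item field or the query field.* Different settings of its significant bits are distinguished by a later probe. The partition is therefore determined by the number of significant bits in the block. There are at most $W+1$ such partitions, each with at most $2^W$ classes.

*The block lies in a probe field.* If an earlier probe is nonzero, there is one class. Otherwise, every setting of the significant bits gives residual zero, except possibly the zero setting and the setting that agrees with the expected code. There are $O(W2^W)$ such partitions, each with at most three classes.

The function $h$ has $O(W)$ partitions per level, each with at most two classes. Finally, $2^W<M^8$ and $k<M$. Lemma 2.2 gives sizes at most $M^C$, with $C$ independent of $K$. ∎

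### 4.3 Graphs That Need Many Colors

**Lemma 4.5.** *If $G$ has chromatic number at least $m^{1-\varepsilon}$, then the Large case holds.*

*Proof.* Suppose that a diagram with at most $M^{K/5}$ states computes $f$. Redirect the moves of weight zero to a new rejecting state. Then ignore the weights, and accept at every nonzero final value. The resulting unweighted diagram computes $f$. Its number of modes is

$$S\le(M^{K/5}+1)(n+1)\le M^{K/4}.$$

We consider only inputs whose probes and ignored bits are zero.

*Step 1: a set of vertices rich in cliques.* Repeatedly delete independent sets of size greater than $2m^\varepsilon$. There are fewer than $m^{1-\varepsilon}/2$ deletions. The remaining set $V'$ therefore needs at least $m^{1-\varepsilon}/2$ colors, so it has at least that many vertices. It has no independent set larger than $2m^\varepsilon$.

By the Erdős–Szekeres bound, any graph with at least $(a+1)^{K-1}$ vertices has a $K$-clique or an independent set of size $a+1$. Since $(2m^\varepsilon+1)^{K-1}\le\sqrt m$, every set of at least $\sqrt m$ vertices of $V'$ contains a $K$-clique.

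*Step 2: a guard that buries the keys.* Consider a prefix $x$ consisting of keys, a guard, and data. The diagram cannot halt before reading part of the query, since both answers are still possible. Call its run on $x$, up to the moment when it is about to read the first query bit, the *prefix run*.

A moment of this run is *low* if the stack is never shorter later in the run. The first and last moments are low. Let $\ell_0$ and $\ell_1$ be the positions at which the guard begins and ends. Say that $x$ *exposes* its guard if no low moment has its position in $[\ell_0,\ell_1]$.

Suppose that $x$ exposes its guard. Let $\tau$ be the last low moment with position less than $\ell_0$. The next low moment $\tau'$ has position greater than $\ell_1$, so the moment just after $\tau$ is not low. The action at $\tau$ must therefore be a push, and $\tau'$ is the moment just after that symbol is popped. Hence the stacks at $\tau$ and $\tau'$ are equal, and their contents are not inspected in between.

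Now suppose that $x'$ also exposes its guard, with the same two modes. In $x$, replace the bits read between $\tau$ and $\tau'$ by the corresponding bits of $x'$. The new prefix has the guard of $x'$, but it leads to the same configuration as $x$. A test query distinguishes prefixes with different guards, so the two guards are equal.

Thus at most $S^2<M^K$ guards are ever exposed. **Fix a guard that no prefix exposes.**

For a tuple $b$ of keys, let $\tau_b$ be the first moment of least stack height among those with position in $[\ell_0,\ell_1]$. This moment does not depend on the data. It is low for every choice of data. Indeed, the stack is never shorter within the interval. The interval also contains a low moment, whose stack is at least as long, so the stack is never shorter afterwards.

*Step 3: many keys with one mode.* Let $U$ be the set of items whose vertex lies in $V'$. Then $|U|\ge|V'|\lfloor M/m\rfloor\ge Mm^{-\varepsilon}/4$.

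There is a set $\mathcal B\subseteq U^L$ of at least $|U|^L/S$ tuples $b$ that all have the same mode at $\tau_b$. For some coordinate $i$, the projection $P=\{b_i:b\in\mathcal B\}$ satisfies

$$|P|\ge|U|\,S^{-1/L}\ge\tfrac14Mm^{-\varepsilon}(2m)^{-1/4}\ge Mm^{-1/3}.$$

The last inequality uses $\varepsilon\le1/16$.

Call a vertex *heavy* if it is the vertex of at least $M/m^2$ members of $P$. The other vertices account for at most $M/m$ members in total. No vertex accounts for more than $2M/m$. There are therefore at least $(m^{2/3}-1)/2\ge\sqrt m$ heavy vertices. By Step 1, they contain a clique $u=(u_1,\dots,u_K)$. Put

$$Z=\{z\in P^K: v(z_t)=u_t\text{ for all }t\}.$$

Then $|Z|\ge(M/m^2)^K\ge M^{K-2}>S$.

*Step 4: two data tuples that the diagram confuses.* Fix the query $\mathrm{match}(i,u)$. For $z\in Z$, start the diagram in the common mode of $\mathcal B$, with an empty stack, on the remaining input. Stop when it halts or is about to pop the empty stack.

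This run does not depend on the keys. For every $b\in\mathcal B$, it mirrors the true run from $\tau_b$. Because $\tau_b$ is low, it stops only after all the data have been read. Consequently, the final answer depends only on $b$ and the stopping mode.

Since $|Z|>S$, two different tuples $z,z'\in Z$ have the same stopping mode. Choose $t$ with $z_t\ne z'_t$, and choose $b\in\mathcal B$ with $b_i=z_t$. The query is true for $(b,z)$. It is false for $(b,z')$, because $z'_t$ is the only entry of $z'$ whose vertex is $u_t$. The diagram gives the same answer on both inputs, which is a contradiction. ∎

Lemmas 4.4 and 4.5 prove Theorem 4.3. In the Small case, pairing the CFLOBDDs for $g$ and $h$ gives a mock-CFLOBDD for $f$ of size $M^{O(1)}$, with an absolute exponent. This yields an inapproximability result.

**Corollary 4.6.** *Let $\mathrm{opt}(f)$ be the size of the smallest mock-CFLOBDD for a Boolean function $f$. Unless* P = NP, *there is no constant $D$ and polynomial-time algorithm that, given the truth table of $f$, outputs a pushdown diagram for $f$ with at most $\mathrm{opt}(f)^D$ states.*

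## 5 Additive CFLOBDDs (ACFLOBDDs)

The machine in §4 had to commit to one data item. We now allow a procedure to try several alternatives and add the results.

From here on, costs count field operations, including zero tests. Over a fixed finite field, such as GF(2) for Boolean functions, polynomial cost means ordinary polynomial time. Over $\mathbb Q$, numbers may have exponentially many bits in $k$, as they may in WCFLOBDDs.

### 5.1 Basic Structure of ACFLOBDDs

**Definition 5.1.** A *mock-ACFLOBDD* has, for each level $j\le k$, a list of functions $\varphi_{j,1},\dots,\varphi_{j,r_j}$ of $2^j$ bits. The level-0 functions are given by tables. The others are given by coefficients:

$$\varphi_{j+1,a}(xy)=\sum_{b,c}T_{j+1}[a;b,c]\;\varphi_{j,b}(x)\,\varphi_{j,c}(y).$$

The function represented is a specified linear combination of the level-$k$ list. The *width* is $r=\max_jr_j$, and the size is $O((k+1)r^3)$.

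As in a CFLOBDD, a function in a list is not tied to particular variables. One list serves every block at its level.

### 5.2 Canonicity

Let $U_j(f)$ be the span of all functions $x\mapsto f(uxw)$, where $x$ occupies a level-$j$ block. The span ranges over all such blocks and all $u,w$.

A list of nonzero functions is *reduced* if their first nonzero points satisfy $p_1<p_2<\cdots$, and the $a$th function is 1 at $p_a$ and 0 at every other $p_b$. We call these points *pivots*. Every space of functions has exactly one reduced basis, namely its reduced row-echelon basis.

Two properties follow directly from the definition (compare [6, 19]):

- **(E1)** If $(\varphi_a)$ is reduced, so is the list of products $\varphi_b(x)\varphi_c(y)$ in lexicographic order. Its pivots are the strings $p_bp_c$.
- **(E2)** Applying a reduced row-echelon matrix without zero rows to a reduced list gives a reduced list.

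**Definition 5.2.** An *ACFLOBDD* for $f$ is a mock-ACFLOBDD for $f$ whose level-$j$ list is the reduced basis of $U_j(f)$, for every $j$.

**Theorem 5.3.** *For a fixed variable order, every function has exactly one ACFLOBDD. At each level, its list is no longer than that of any mock-ACFLOBDD for the function. It can be computed from a mock-ACFLOBDD of width $r$ with $O((k+1)r^4)$ field operations.*

*Proof.* Fixing either half of the argument of a function in $U_{j+1}(f)$ gives a function in $U_j(f)$, and these slices span $U_j(f)$. Hence $U_{j+1}(f)\subseteq U_j(f)\otimes U_j(f)$, so the required coefficients exist. They are unique by (E1).

In any mock-ACFLOBDD, the slices of a level-$(j+1)$ function lie in the span of the level-$j$ list. By downward induction, that span contains $U_j(f)$. This proves minimality.

The algorithm, which we call Reduce, makes three passes.

1. Going up, replace each list by the reduced basis of its span. Substitute the new lower list, and row-reduce the coefficient matrix. By (E1) and (E2), the resulting list is reduced.
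2. Going down from $U_k(f)=\operatorname{span}\{f\}$, find coordinates for each $U_j(f)$. A basis element of $U_{j+1}(f)$ is a square matrix of coefficients over the level-$j$ list. That list is independent, so the slices of the element span exactly the row space and the column space of the matrix.
3. Row-reduce the coordinates of each $U_j(f)$. By (E2), this gives its reduced basis. The new coefficients can be read off at pairs of pivot coordinates.

Each pass takes $O(r^4)$ operations per level. ∎

### 5.3 Succinctness

**Theorem 5.4.** *Fix a variable order. If $f$ has a mock-CFLOBDD or mock-WCFLOBDD of size $s$, its ACFLOBDD has width at most $s$. If $f$ has a WBDD with $s$ nodes and no skipped variables, the width is at most $s^2$. Both conversions take polynomially many field operations.*

*Proof.* For each grouping $\gamma$ and exit $a$, put

$$\gamma_a(x)=\begin{cases}[\![\gamma]\!](x)&\text{if }\langle\gamma\rangle(x)=a,\\0&\text{otherwise.}\end{cases} \tag{2}$$

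Above level 0, the function $\gamma_a$ is a sum of products of such functions one level down. There is one product for each B-connection return edge into $a$. These functions therefore form a mock-ACFLOBDD.

For a WBDD, use one function for each pair of nodes at the two ends of a block. Its value on $x$ is the weight of the path labeled $x$ between them, or zero if there is no such path. Summing over the node in the middle gives the required recurrence. In both cases, apply Theorem 5.3. ∎

In the other direction, a quantum circuit of constant depth already gives a doubly exponential gap. Start with $|0^n\rangle$, apply a Hadamard gate to each qubit, and apply a controlled-$Z$ gate to each adjacent pair. Then rotate each qubit by $\frac15\left(\begin{smallmatrix}3&-4\\4&3\end{smallmatrix}\right)$. Let $\psi$ be the resulting vector.

**Theorem 5.5.** *In the natural variable order, $\psi$ has an ACFLOBDD of size $O(\log n)$, while every mock-WCFLOBDD for $\psi$ has size at least $2^{n/2}$.*

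*Proof.* Up to a constant factor,

$$\psi(x)=(1,1)\,N_{x_0}\cdots N_{x_{n-1}}\binom10,\qquad N_0=\begin{pmatrix}3&3\\-4&4\end{pmatrix},\quad N_1=\begin{pmatrix}4&4\\3&-3\end{pmatrix}.$$

*ACFLOBDD claim.* At level $j$, use the four entries of the product of $2^j$ such matrices.

*WCFLOBDD claim.* On row vectors proportional to $(1,z)$, the matrices $N_0$ and $N_1$ act by

$$z\mapsto\frac{3+4z}{3-4z}\qquad\text{and}\qquad z\mapsto\frac{4-3z}{4+3z}.$$

Suppose that the numerator and denominator of $z$ are prime to 3. Then the first image is congruent to $-1$ modulo 3, and the second to $1$. Starting from $z=1$, the current value thus reveals the last bit read. Both maps are injective, so it reveals the whole prefix.

The matrices are invertible, and the first columns of $N_0$ and $N_1$ are independent. The column vectors given by the suffixes therefore span the plane. It follows that the $2^{n/2}$ residuals at the midpoint are pairwise non-proportional. Each needs its own middle vertex in the top grouping. ∎

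## 6 Operations

### 6.1 Operations on ACFLOBDDs

As in [17], matrices use the order that interleaves row and column variables.

**Theorem 6.1.** *Given ACFLOBDDs of width at most $r$, with $r\ge2$, the following can be computed with $O((k+1)r^8)$ field operations: sums, scalar multiples, pointwise products, Kronecker products, matrix–matrix and matrix–vector products, and the restriction of a variable to a constant.*

*Proof.* In each case, we build a mock-ACFLOBDD of width at most $r^2$ and call Reduce.

*Sums and Kronecker products.* Concatenate the lists of the two arguments. For a Kronecker product, add one level containing the product of the two functions. A scalar multiple changes only the top coefficients.

*Pointwise products.* At each level, list all pointwise products of a function from the first argument with one from the second. Expanding both recurrences expresses these in terms of the products one level down.

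*Matrix products.* A function at level $j\ge1$ is a matrix. Above level 1, Definition 5.1 writes it as a linear combination of Kronecker products. List all pairwise matrix products, and use

$$(A\otimes B)(A'\otimes B')=AA'\otimes BB'.$$

At level 1, multiply the $2\times2$ matrices explicitly, and express them using the two indicator functions at level 0. A matrix–vector product is handled in the same way, pairing level $j+1$ of the matrix with level $j$ of the vector.

*Restriction.* At each level, add a copy of the list in which the variable at the relevant offset is fixed. A copy calls a copy in the half that contains the variable, and an original in the other half. ∎

Combining Theorems 5.4 and 6.1 gives a worst-case form of the "best of both worlds" property that [17] observed experimentally.

**Corollary 6.2.** *Fix an order of the qubits. Suppose that a circuit's initial state and its $t$ layer matrices are given as WBDDs without skipped variables, mock-CFLOBDDs, or mock-WCFLOBDDs, each of size at most $s$. Suppose that every later state also has such a representation. Then ACFLOBDDs simulate the circuit with $t\cdot s^{O(1)}$ field operations.*

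The small representations of the later states need not be known, and their kind may change from step to step.

### 6.2 Output-Polynomial Operations on WCFLOBDDs

Theorem 3.1 shows that a general bound for WCFLOBDD operations must involve the size of the result. Over a field, the input and output sizes suffice.

**Theorem 6.3.** *Over a field, the WCFLOBDD for the sum, pointwise product, or matrix product of two WCFLOBDDs can be computed with a number of field operations polynomial in the sizes of the arguments and the result.*

*Proof.* Use Theorems 5.4 and 6.1 to compute the ACFLOBDD $(\varphi_{j,a})$ of the result $f$. Let $r$ be its width. We convert it to a WCFLOBDD.

A *level-$j$ tuple* is a function $e:\{0,1\}^{2^j}\to\mathbb F^d$ whose components are given as linear combinations of the $\varphi_{j,a}$. Say that $e$ *stands for* a prefix $u$ if

$$(\operatorname{norm}f_u)_x=\iota(e(x))\quad\text{for all }x,$$

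where $\iota$ is a linear map on the span of the values of $e$ that preserves $\operatorname{lead}$. Such a map is injective. By Fact 2.1, the level-$j$ grouping entered after $u$ then has weight $\operatorname{lead}(e(x))$, and it partitions strings by $\operatorname{norm}(e(x))$.

The procedure $\mathrm{Build}(j,e)$ returns this grouping. For each exit $a$, it also returns the common value $v_a$ of $\operatorname{norm}(e(x))$ on that exit. It has three steps.

*Step 1: shorten the tuple.* Delete each component that is a linear combination of earlier ones. This preserves $\operatorname{lead}$ on the span of the values, and it leaves at most $r$ components. On return, restore the deleted coordinates of each $v_a$ using the same combinations.

*Step 2: look for an existing grouping.* For each level-$j$ grouping $\gamma$ already built, try to solve

$$e(x)=\sum_a\gamma_a(x)\,v_a ,$$

where the sum is over the nonzero functions $\gamma_a$ of (2). Their supports are disjoint, so there is at most one solution. The grouping $\gamma$ is the required one iff a solution exists whose vectors are distinct and have leading entry 1. In that case, return $\gamma$, with the zero vector for its zero-weight exit if it has one.

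The functions $\varphi_{j,a}$ and the functions (2) of the groupings built so far together form the lists of a mock-ACFLOBDD. The first pass of Reduce expresses them in a common basis. The test is therefore a linear system of size polynomial in $r$ and the output size.

*Step 3: build a new grouping.* At level 0, evaluate $e$ at its two points. Otherwise, write

$$e(xy)=\sum_c e^{(c)}(x)\,\varphi_{j-1,c}(y),$$

and let $e'$ be the concatenation of $e^{(1)},e^{(2)},\dots$. For a vector $v$ divided into corresponding parts, put $E_v(y)=\sum_cv^{(c)}\varphi_{j-1,c}(y)$.

The list is reduced, so the first nonzero value of $E_v$ is the first nonzero part $v^{(c)}$. Hence the map

$$v\longmapsto\big(yw\mapsto\iota(E_v(y))(w)\big)$$

preserves $\operatorname{lead}$ on the span of the values of $e'$. This shows that $e'$ stands for $u$ at level $j-1$. Obtain the A-connection from $\mathrm{Build}(j-1,e')$.

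If $x$ reaches its exit $a$, which has vector $v_a$, then $E_{v_a}$ stands for $ux$. Obtain the B-connection for that exit from $\mathrm{Build}(j-1,E_{v_a})$. The distinct vectors returned by these B-connection calls, in order of first occurrence, are the exits of the new grouping. They also determine its return maps.

The initial call is $\mathrm{Build}(k,\operatorname{norm}f)$. Its exit vectors are the terminal values, and the factor weight is $\operatorname{lead}(f)$.

Every execution of Step 3 creates a different grouping of the output, and makes one call for each of its connections. The number of calls is therefore at most the output size plus one. Each call does polynomial work outside its recursive calls. ∎

## 7 Related Work

Zhi and Reps [20] proved that a CFLOBDD is at most cubically larger than the quasi-reduced BDD with the same order. Theorem 3.1 concerns functions whose CFLOBDDs are far smaller than their BDDs, where that bound says little. It is consistent with the bounds in [16, 17], which include the size of the output.

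Van den Broeck and Darwiche [18] showed that canonical Sentential Decision Diagrams can grow exponentially under conditioning and Apply. Their question about the role of canonicity motivates §3 and §4. Tree Decision Diagrams [5] are canonical and have polynomial-time Apply. Sistla et al. [15] study a related bottom-up structure with sharing across positions, and show that it can be exponentially larger than a CFLOBDD.

Canonical visibly pushdown automata [1] can be exponentially larger than minimal ones. Gauwin, Muscholl, and Raskin [9] proved that minimizing deterministic visibly pushdown automata is NP-complete, and noted that constant-factor approximation is NP-hard. Theirs is the closest predecessor of Theorem 4.3, and the idea of letting a graph coloring decide which procedures are shared comes from their reduction. Our gap is an arbitrary polynomial, and it holds when the machine may use its stack freely. Pitt and Warmuth [14] obtained polynomial gaps from coloring for finite automata consistent with a partial sample. Here the function is completely specified.

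The linear algebra in §5 and §6.1 is largely established. An ACFLOBDD is a hierarchical tensor representation [10] in which all nodes at one level share a tensor. It can also be viewed as a minimal weighted tree automaton [11] for perfect binary trees. Decision diagrams with addition were studied by Waack [13] and by Lohrey and Schmidt-Schauß [12].

Echelon forms were used to obtain unique representatives by de Colnet and Szeider [6] for tree tensor networks, and by Vilmart [19] for tensor trains. Those structures have a node for every variable. We add sharing across positions, which retains the logarithmic sizes of CFLOBDDs.

Output-polynomial conversions are known between tree-structured diagrams [3, 6], and from matrix product states to weighted BDDs [2]. Their costs are polynomial in the number of variables. The cost in Theorem 6.3 can be polylogarithmic in it. All of these comparisons follow the approach of the knowledge compilation map [7].

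## 8 Conclusion

The canonical forms of CFLOBDDs and WCFLOBDDs can lose exponential succinctness in one operation. Unless P = NP, no canonical form for deterministic, fixed-order diagrams with a stack combines their succinctness with polynomial-time Boolean operations. Allowing sums over a field restores both guarantees, and it also gives output-polynomial algorithms for WCFLOBDDs themselves.

These are worst-case results. We have not implemented ACFLOBDDs, and their practical running time and floating-point behavior remain to be measured.
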